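# On the Worst-Case Cost of Reducing the Duality Gap in Bilinear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a coercivity condition of Tuy, branch and bound with Lagrangian bounds converges for bilinear programs without any constraint qualification, although only the $n$ nonconvex variables are subdivided. We determine how slow this convergence can be when feasibility is understood exactly. With $m\ge 2n+4$ constraints, the number of partition sets needed to reduce the gap below $\varepsilon$ has a worst-case exponent in $1/\varepsilon$ between $(m/(5n))^n$ and $(20m/n)^n$. For $n=1$ and $m\ge3$ the exact worst-case order is $\varepsilon^{-(m-1)}$. For $n\ge2$ the lower bound persists with convex partition sets and polynomial multipliers of any fixed degree and, separately, with rectangular branching on all variables. We also construct pooling problems with two products and small integer data for which halving the initial gap takes doubly exponentially many partition sets.

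**Key words:** Bilinear programming, Branch and bound algorithm, Duality gap, Lagrangian bound, Pooling problem, Superfluous constraints

## 1. Introduction

Many nonconvex problems become linear once a few variables are fixed. The simplest class of this kind, which contains the pooling problem, consists of the *bilinear programs*

$$f^*=\min\{F(x,y)\mid G(x,y)\le0,\ x\in X,\ y\ge0\},\tag{P}$$

$$F(x,y)=\langle c(x),y\rangle+c_0(x),\qquad G(x,y)=A(x)y-b(x).$$

Here $X\subset\mathbb R^n$ is a compact rectangle, $y\in\mathbb R^p$, $A(x)$ is an $m\times p$ matrix, and all entries of $A,b,c,c_0$ are affine in $x$. With $L(x,y,\lambda)=F(x,y)+\langle\lambda,G(x,y)\rangle$, the *Lagrangian bound* of a set $M\subset X$ is

$$\beta(M)=\sup_{\lambda\ge0}\inf\{L(x,y,\lambda)\mid x\in M,\ y\ge0\}.$$

The method of reducing the duality gap subdivides $X$ until every bound is at least nearly $f^*$. It was developed for partly linear problems by Ben-Tal, Eiger and Gershovitz [1], and studied further in [9, 19]. By results of Tuy [20, Corollary 2 and Theorem 4], the bound of a rectangle is the value of a linear program, and the method converges provided that

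**(S)** *for every $x\in X$ there is $\lambda\ge0$ with $c(x)+A(x)^T\lambda>0$.*

No constraint qualification is required. Throughout, we assume that (P) is feasible and satisfies (S).

This convergence theorem raises three questions. (1) Can it be supplemented by a rate? (2) Since only $x$ is subdivided, is the rate governed by $n$ alone? (3) Superfluous constraints can improve Lagrangian bounds greatly [17], [20, Section 3]. Can they repair a bad rate?

The closest earlier work concerns convergence orders. Kannan and Barton [12] analyze the order of Lagrangian and other bounding schemes, including reduced-space ones. Robertson, Cheng and Scott [15] relate the order of decomposition bounds to the regularity of value functions. These analyses do not give the worst-case number of partition sets under (S) alone. For $n=1$, minimizing over $x$ is NP-hard in general [5], and bounds from constant and affine dual solutions are developed in [6]. Neither result determines how the work grows on a fixed problem as the tolerance decreases. For integer programs, singly exponential lower bounds on tree size are known [7]. For pooling, Dey and Gupte [8] show that any given piecewise linear relaxation can be off by a factor arbitrarily close to the number of products, on an instance chosen after the relaxation.

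The purpose of this paper is to answer the three questions. Let $N(\varepsilon)$ be the least number of rectangles $M\subset X$ that cover $X$ and satisfy $\beta(M)>f^*-\varepsilon$. Whatever its subdivision rule, a run that certifies a gap below $\varepsilon$ ends with at least $N(\varepsilon)$ partition sets, counting those it has deleted.

In Section 2 we prove $N(\varepsilon)=O(\varepsilon^{-\kappa})$ with $\kappa=(16m/n+8)^n$. In Section 3 we find the exact worst case for $n=1$, which shows that no exponent depending on $n$ alone is possible. Section 4 contains the main lower bound. It shows that for $m\ge2n+4$ the exponent of Section 2 is optimal up to a constant factor in its base. It also shows that, for $n\ge2$, multiplying the constraints by polynomials in $x$ of bounded degree does not change this conclusion. Section 5 gives doubly exponential lower bounds for the two applications treated in [20], pooling and bilinear matrix inequalities.

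The examples with large exponents are degenerate, as they must be (Remark 1). Constants in $O(\cdot)$ may depend on the problem. We write $|\cdot|$ for the $\ell_1$ norm and $\mathbf 1$ for a vector of ones.

## 2. How Many Partition Sets are Always Enough?

THEOREM 1. *Let $\mu=\min\{m,p\}$ and $\Delta=2^n\binom{2\mu+n}{n}$. Then*

$$N(\varepsilon)=O(\varepsilon^{-n\Delta}),\qquad\text{and}\qquad n\Delta\le(16\mu/n+8)^n.$$

We first put (S) in a uniform form. A multiplier that satisfies (S) at one point does so in a neighborhood. By compactness, there are $\sigma,\delta_0,K_0>0$ such that every $M\subset X$ of diameter at most $\delta_0$ has a multiplier $\tilde\lambda\ge0$ with

$$1+|\tilde\lambda|\le K_0,\qquad L(x,y,\tilde\lambda)\ge2\sigma|y|-K_0\quad\forall x\in M,\ y\ge0.\tag{1}$$

In particular $F\ge2\sigma|y|-K_0$ at feasible points. Hence $f^*$ is finite and is attained with $|y|\le R:=(f^*+K_0+\sigma)/\sigma$.

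LEMMA 1. *If $\delta_0$ is small enough, there is $K>0$ with the following property. Whenever $\bar x\in M\subset X$, $\operatorname{diam}M\le\delta\le\delta_0$ and $\beta(M)\le f^*$, some $\bar y\in[0,R]^p$ satisfies*

$$G(\bar x,\bar y)\le K\delta\mathbf 1,\qquad F(\bar x,\bar y)\le\beta(M)+K\delta.$$

*Proof.* Choose $K_1$ so that $F$ and each $G_i$ are Lipschitz in $x$ with constant $K_1(1+|y|)$, and require $K_0K_1\delta_0\le\sigma$. Subtract $K_1\delta(1+|y|)$ from $F(\bar x,y)$ and from each $G_i(\bar x,y)$. The resulting functions $\bar F(y),\bar G_i(y)$ are affine on $\mathbb R^p_+$ and minorize $F,G_i$ on $M\times\mathbb R^p_+$. By (1),

$$\bar F(y)+\langle\tilde\lambda,\bar G(y)\rangle\ge\sigma|y|-K_0-\sigma\qquad\forall y\ge0.$$

So the dual of the linear program $\min\{\bar F\mid\bar G\le0,\ y\ge0\}$ is feasible, and its value is at most $\beta(M)\le f^*$. The program therefore has an optimal solution $\bar y$, with $\bar F(\bar y)\le\beta(M)$. The displayed inequality gives $|\bar y|\le R$, and we may take $K=K_1(1+R)$. □

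Let $B=X\times[0,R]^p$ and, for $\eta\ge0$,

$$\varphi(\eta)=\min\{F(x,y)\mid G(x,y)\le\eta\mathbf 1,\ (x,y)\in B\}.$$

Then $\varphi(0)=f^*$. We estimate $\varphi$ by perturbing the data and counting critical points, an approach used in [11] to bound minima of polynomials.

LEMMA 2. *As $\eta\downarrow0$, $\varphi(0)-\varphi(\eta)=O(\eta^{1/\Delta})$.*

*Proof.* Regard the vector $\omega\in\mathbb C^s$ of all coefficients of $F$ and $G$ as variable, and let $\omega^0$ be its given value. Fix a face $\Phi$ of $B$, with free coordinates $x',y'$ of dimensions $n',p'$, and a set $I$ of $k$ constraints. Putting $\lambda_i=0$ for $i\notin I$, consider the square system

$$G_i=0\ \ (i\in I),\qquad\nabla_{y'}L=0,\qquad\nabla_{x'}L=0.\tag{2}$$

In the groups of unknowns $x',y',\lambda_I$, its three kinds of equations have degrees at most $(1,1,0)$, $(1,0,1)$ and $(0,1,1)$. By the multihomogeneous Bézout theorem [14], the number of its isolated complex solutions is at most the coefficient of $\xi_1^{n'}\xi_2^{p'}\xi_3^k$ in

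$$(\xi_1+\xi_2)^k(\xi_1+\xi_3)^{p'}(\xi_2+\xi_3)^{n'}.$$

This coefficient is at most $2^{n'}\binom{k+p'}{n'}$. It vanishes unless $|k-p'|\le n'$, in which case $k+p'\le2\mu+n'$. It is therefore at most $\Delta$.

Let $V$ be the set of complex $(\omega,x',y',\lambda_I)$ solving (2). The equations express the constant terms of the $G_i$, $i\in I$, and the coefficients of the linear monomials $x'_j,y'_j$ in $F$, as polynomials in the remaining quantities. Thus $V\cong\mathbb C^s$.

If the projection of $V$ to the $\omega$-space is not dominant, a nonzero polynomial in $\omega$ vanishes on $V$. If it is dominant, its generic fiber is finite and has $[\mathbb C(V):\mathbb C(\omega)]\le\Delta$ points, so $F$ is algebraic of degree at most $\Delta$ over $\mathbb C(\omega)$. In either case there is a nonzero polynomial $P_{\Phi,I}(\omega,\tau)$, of degree at most $\Delta$ in $\tau$, with $P_{\Phi,I}(\omega,F(x,y))=0$ on $V$.

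For real $\omega$, let $\psi(\omega)$ be the minimum of $F$ over $B$ subject to $G\le0$. Let $\omega[\eta]$ be obtained from $\omega$ by replacing $G$ with $G-\eta\mathbf 1$. By the theorems of Sard and Fubini, almost every real $\omega$ has the following properties for all $\Phi,I$:

- $P_{\Phi,I}(\omega,\cdot)$ is not the zero polynomial;
- for every rational $\eta$, zero is a regular value of $(G_i-\eta)_{i\in I}$ on the affine hull of $\Phi$.

Take such points $\omega^\nu\to\omega^0$. For rational $\eta>0$ and large $\nu$, the problem with data $\omega^\nu[\eta]$ is feasible. A minimizer lies in the relative interior of some face $\Phi$, has some active set $I$, and solves (2) by the Lagrange multiplier rule. Hence

$$\prod_{\Phi,I}P_{\Phi,I}\big(\omega^\nu[\eta],\psi(\omega^\nu[\eta])\big)=0.\tag{3}$$

The polynomials $(\eta,\tau)\mapsto P_{\Phi,I}(\omega^\nu[\eta],\tau)$ are nonzero and have bounded degree. After scaling them to norm one and passing to a subsequence, we may assume that they converge to nonzero polynomials $Q_{\Phi,I}$, of degree at most $\Delta$ in $\tau$.

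Since the data converge uniformly on $B$, there are $\rho_\nu\to0$ with

$$\varphi(\eta+\rho_\nu)-\rho_\nu\le\psi(\omega^\nu[\eta])\le\varphi(\eta-\rho_\nu)+\rho_\nu\qquad(\eta\ge\rho_\nu).$$

The function $\varphi$ is semialgebraic, hence continuous on some interval $(0,\eta_0)$. Passing to the limit in (3) gives $\prod Q_{\Phi,I}(\eta,\varphi(\eta))=0$ for rational $\eta\in(0,\eta_0)$. So one factor $Q$ vanishes at $(\eta,\varphi(\eta))$ along a sequence $\eta\downarrow0$.

By compactness, $\varphi(\eta)\to\varphi(0)$. By the Puiseux expansion of semialgebraic functions [3], either $\varphi$ is constant near $0$, and we are done, or $\varphi(0)-\varphi(\eta)\sim C\eta^\alpha$ with $C,\alpha>0$. Write $Q=\sum q_{ij}\eta^i(\varphi(0)-\tau)^j$. The minimum of $i+j\alpha$ over $q_{ij}\ne0$ must be attained twice, since otherwise one term would dominate. Therefore $\alpha=(i-i')/(j'-j)$ with $0<j'-j\le\Delta$, and $\alpha\ge1/\Delta$. □

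*Proof of Theorem 1.* If $\operatorname{diam}M\le\delta\le\delta_0$, then either $\beta(M)>f^*$ or, by the two lemmas,

$$\beta(M)\ge\varphi(K\delta)-K\delta\ge f^*-O(\delta^{1/\Delta}).$$

A grid whose mesh is a small multiple of $\varepsilon^\Delta$ therefore suffices. The estimate of $n\Delta$ follows from $\binom{2\mu+n}{n}\le(e(2\mu+n)/n)^n$, $n\le3^{n/3}$ and $2e\,3^{1/3}<8$. □

REMARK 1. If $\varphi(0)-\varphi(\eta)=O(\eta)$, as happens under the usual constraint qualifications, the same argument gives $N(\varepsilon)=O(\varepsilon^{-n})$. By Lemma 1, this many sets also suffice if points violating the constraints by $\varepsilon$ are accepted as solutions. The value of such a point may, however, lie far below $f^*$; see [2] for this phenomenon. The lower bounds below concern the true optimal value, as does the convergence theorem in [20].

## 3. What Happens with One Nonconvex Variable?

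THEOREM 2. *Let $n=1$ and $q=\min\{m-1,p\}$. Then $N(\varepsilon)=O(T_q(\varepsilon))$, where*

$$T_0(\varepsilon)=\varepsilon^{-1},\qquad T_1(\varepsilon)=\varepsilon^{-1}\log(1/\varepsilon),\qquad T_q(\varepsilon)=\varepsilon^{-q}\quad(q\ge2).$$

*For all $m,p\ge1$, this order is attained by a feasible problem satisfying* (S).

*Proof.* We begin with the upper bound. Let

$$\Lambda(x)=\{\lambda\ge0\mid c(x)+A(x)^T\lambda\ge0,\ \ c_0(x)-\langle b(x),\lambda\rangle\ge f^*\}.$$

These are the multipliers with $L(x,y,\lambda)\ge f^*$ for all $y\ge0$. By (S) and linear programming duality, $\Lambda(x)\ne\emptyset$ for every $x\in X$. Evaluating $L$ at the point supplied by Lemma 1 gives

$$\beta(M)\ge f^*-K\delta(1+|\lambda|)\qquad\text{if }x\in M,\ \lambda\in\Lambda(x),\ \operatorname{diam}M\le\delta\le\delta_0.\tag{4}$$

Write all the inequalities defining $\Lambda(x)$ as $H(x)\lambda\ge h(x)$. The matrix $H$ has $m$ columns, and at most $p+1$ of its rows depend on $x$. Its minors thus have degree at most $q+1$. Let the finite set $E$ consist of the endpoints of $X$ and the zeros in $X$ of those minors that do not vanish identically. Put $\rho(x)=\operatorname{dist}(x,E)$. For $x\notin E$, the inverses of the nonsingular submatrices of $H(x)$ have entries bounded in absolute value by some $\Gamma(x)=O(\rho(x)^{-q-1})$.

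We use Hoffman's bound in the following form [16, Theorem 10.5]: if $\lambda^0$ violates each inequality of the solvable system $H(x)\lambda\ge h(x)$ by at most $v$, then some solution satisfies $\|\lambda-\lambda^0\|_\infty\le m\Gamma(x)v$. Fix a multiplier in $\Lambda(x^0)$ for each $x^0\in E$, and take for $\lambda^0$ the one belonging to a point nearest to $x$. Then $v=O(\rho(x))$, so $\Lambda(x)$ contains a multiplier with $1+|\lambda|=O(\rho(x)^{-q})$.

By (4), for a sufficiently small constant $C>0$ we have $\beta(M)>f^*-\varepsilon$ in two cases:

- $M$ consists of the points of $X$ within $C\varepsilon$ of a given point of $E$;
- $M$ is an interval of length at most $C\varepsilon r^q$ on which $\rho\ge r$.

The set $\{r\le\rho\le2r\}$ is covered by $O(1+r^{1-q}/\varepsilon)$ intervals of the second kind. Summing over $r=2^jC\varepsilon\le\operatorname{diam}X$, $j\ge0$, gives $O(T_q(\varepsilon))$.

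For the lower bound, first let $q\ge1$ and consider

$$\begin{aligned}\min\quad&-z_1+z_2+\dots+z_q,\\ \text{s.t.}\quad&z_1\le x,\qquad xz_{j-1}\le z_j\ \ (2\le j\le q),\qquad xz_q\le0,\end{aligned}$$

with $x\in[0,1]$ and $y=(z_1,\dots,z_{q-1},z_q+1)\ge0$. The constraints imply $z_1\le0$ and $z_j\ge0$ for $j\ge2$, so $f^*=0$. We have $L=-\lambda_1x+\sum_jg_j(x)z_j$, where

$$g_1(x)=-1+\lambda_1+x\lambda_2,\qquad g_j(x)=1-\lambda_j+x\lambda_{j+1}\quad(2\le j\le q).$$

Thus (S) holds with $\lambda=(2,0,\dots,0)$. If $\beta([r,s])>-\varepsilon$, some $\lambda\ge0$ satisfies

$$g_j(x)\ge0\ \ (1\le j\le q),\qquad\lambda_1x+g_q(x)<\varepsilon\qquad\forall x\in[r,s].$$

Let $x\in[r,s]\cap[2\varepsilon,1/4]$. Then $\lambda_1\le1/2$, so $\lambda_2\ge1/(2x)\ge2$. Inductively $\lambda_{j+1}\ge(\lambda_j-1)/x\ge\lambda_j/(2x)$, whence $\lambda_{q+1}\ge(2x)^{-q}$. On the other hand,

$$(s-r)\lambda_{q+1}=g_q(s)-g_q(r)<\varepsilon.$$

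So the integral of $\varepsilon^{-1}(2x)^{-q}$ over $[r,s]\cap[2\varepsilon,1/4]$ is at most one. Consequently

$$N(\varepsilon)\ge\frac1\varepsilon\int_{2\varepsilon}^{1/4}\frac{dx}{(2x)^q},$$

which has order $T_q(\varepsilon)$.

For $q=0$, minimize $-xz$ subject to $z\le0$, with $x\in[0,1]$ and $y=z+1\ge0$. Here (S) holds with $\lambda=2$. The inequality $\beta([r,s])>-\varepsilon$ requires $0\le\lambda-x<\varepsilon$ on $[r,s]$, so $N(\varepsilon)\ge1/\varepsilon$.

To reach any prescribed $m$ and $p$, add constraints $0\le1$ and variables of unit cost that occur in no constraint. □

## 4. Can Superfluous Constraints Help?

The examples of Section 3 are badly formulated: their variables have needlessly weak lower bounds. We now ask whether slow convergence survives a systematic strengthening of the formulation.

If a polynomial $\pi(x)$ is nonnegative on $M$, the constraint $\pi(x)G_i(x,y)\le0$ is superfluous and keeps the problem linear in $y$. Products of this kind, of degree one, are used in [19] and in the $pq$-formulation of pooling (see [8]). Adding all of them up to degree $d$ gives the bound

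$$\beta_d(M)=\sup_{\lambda(\cdot)}\inf\{L(x,y,\lambda(x))\mid x\in M,\ y\ge0\},$$

where the components of $\lambda(\cdot)$ are polynomials of degree at most $d$, nonnegative on $M$. Let $N_d(\varepsilon)$ be the least number of *convex* sets $M\subset X$ with $\beta_d(M)>f^*-\varepsilon$ that cover $X$. Clearly $N_d(\varepsilon)\le N(\varepsilon)$.

With one nonconvex variable this remedy works.

PROPOSITION 1. *If $n=1$ and $q=\min\{m-1,p\}$, then $N_d(\varepsilon)=O(\varepsilon^{-(q+2)/(d+1)})$ for each fixed $d$.*

*Proof.* We use the notation of the proof of Theorem 2. Each $\Lambda(x)$ has a vertex, and basic solutions are rational functions of $x$. After adding finitely many points to $E$, a single basis gives a point $\lambda(x)\in\Lambda(x)$ throughout each component of $X\setminus E$. Its denominator is a minor of $H$, so by partial fractions $\lambda^{(d+1)}(x)=O(\rho(x)^{-q-d-2})$.

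Let $M\subset\{r\le\rho\le2r\}$ be an interval of length at most a small multiple of $r(\varepsilon r^{q+1})^{1/(d+1)}$. A Taylor polynomial $\pi$ of degree $d$ then satisfies $\|\pi-\lambda\|_\infty\le\varepsilon$ on $M$. Hence $\pi+\varepsilon\mathbf 1\ge0$ on $M$ and, for a constant $K_2$,

$$L(x,y,\pi(x)+\varepsilon\mathbf 1)\ge f^*-K_2\varepsilon(1+|y|).$$

Take the convex combination of this multiplier with $\tilde\lambda$ from (1), giving the latter weight $K_2\varepsilon/(2\sigma)$. It shows that $\beta_d(M)\ge f^*-O(\varepsilon)$. Treat the $\varepsilon$-neighborhood of $E$ by (4), sum the numbers of intervals over $r=2^j\varepsilon$, and rescale $\varepsilon$. □

Thus for $n=1$ the exponent tends to zero as $d$ grows. We shall see that this is false for every $n\ge2$.

Our example also resists a second remedy, branching on $y$. Suppose all feasible $y$ lie in $[0,1]^p$. For a rectangle $W\subset X\times[0,1]^p$, let $W'$ be the set of its points that satisfy the linear constraints of (P), and put

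$$\hat\beta(W)=\sup_{\lambda\ge0}\inf\{L(x,y,\lambda)\mid(x,y)\in W'\}.$$

Let $\hat N(\varepsilon)$ be the least number of rectangles with $\hat\beta(W)>f^*-\varepsilon$ that cover $X\times[0,1]^p$.

THEOREM 3. *For all $n,k\ge2$ there is a problem* (P) *satisfying* (S), *with $X=[0,1]^n$, $m=(n+1)k+2$, $p=(n+1)(k-1)+2$ and integer coefficients of absolute value at most $3$, which has the following properties.*

(i) *The point $(x,0)$ is feasible for every $x\in X$, and $f^*=0$. All feasible points satisfy $y\in[0,1]^p$ and $F(x,y)\ge|x|$.*

(ii) *For every $d\ge0$ and $0<\varepsilon\le1/64$, both $(d+1)N_d(\varepsilon)$ and $\hat N(\varepsilon)$ are at least*

$$2^{-(k+5)/2}\,(8\varepsilon)^{-(k^n-k)/2}.\tag{5}$$

By (i), the minimum in $x$ is unique and sharp, so the difficulty is not caused by a flat objective. It comes from two sets that almost touch along a curve. Define

$$\begin{aligned}Z_1&=\{x\in[0,1]^n\mid x_2\le x_1^k\},\\ Z_2&=\{x\in[0,1]^n\mid x_2\ge x_1^k+x_n^k,\ \ x_{i+1}\ge x_i^k\ (2\le i<n)\},\\ \gamma(t)&=(t,t^k,\dots,t^{k^{n-1}}).\end{aligned}$$

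Then $\gamma(t)\in Z_1$ for $t\in[0,1]$. A point of $Z_1\cap Z_2$ has $x_n=0$, and then all its coordinates vanish. So $Z_1\cap Z_2=\{0\}$.

Such chains of powers are the classical source of large Łojasiewicz exponents [13] and of degree lower bounds for algebraic certificates [10]. What matters here is that a chord of $\gamma$ enters $Z_2$ almost at once.

LEMMA 3. *Let $0<a\le1/4$, $a\le t<t'\le2a$ and $t'-t\ge a/N$. Put*

$$\theta=2N^2(2a)^{k^n}a^{-k},\qquad x(s)=(1-s)\gamma(t)+s\gamma(t').$$

*Then*

$$(t')^{k^n}\le\tfrac12\theta\,(t'-t)^2a^{k-2},\tag{6}$$

*and $x(\theta)\in Z_2$ if $\theta\le1/2$.*

*Proof.* The right side of (6) is at least $(2a)^{k^n}$, which proves (6). The function $\tau\mapsto\tau^k$ has second derivative at least $2a^{k-2}$ on $[a,2a]$. Hence at $x=x(\theta)$, with $\theta\le1/2$,

$$x_2-x_1^k\ge\theta(1-\theta)(t'-t)^2a^{k-2}\ge(t')^{k^n}\ge x_n^k.$$

The inequalities $x_{i+1}\ge x_i^k$ hold along the chord by convexity. □

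We also need Markov's inequality [4, Section 5.1], in the following form. If a polynomial $g$ of degree at most $d$ satisfies $0\le g\le\alpha$ on $[0,1]$, then

$$|g(\theta)-g(0)|\le\alpha d^2\theta\qquad(0\le\theta\le1).\tag{7}$$

The use of approximation theory to bound the degree of multipliers from below goes back to Stengle [18].

*Proof of Theorem 3.* The vector $y\ge0$ consists of $u$, $w$, $u_j$ and $w_{ij}$, for $1\le i\le n$ and $1\le j<k$. With the conventions $u_0=u$ and $w_{i0}=w$, we minimize

$$F=3x_1+x_2+\dots+x_n-2x_1(u+w)$$

subject to

$$u\le1,\qquad w\le1,\tag{8}$$

$$u_j\le x_1u_{j-1}\ \ (\forall j),\qquad x_2u\le x_1u_{k-1},\tag{9}$$

$$x_iw_{i,j-1}\le w_{ij}\ \ (\forall i,j),\qquad\sum_{i,j}w_{ij}\le w,\qquad x_iw_{i,k-1}\le x_{i+1}w\ \ (2\le i<n),\tag{10}$$

$$x_1w_{1,k-1}+x_nw_{n,k-1}\le x_2w.\tag{11}$$

For each $x$, the feasible $y$ include $0$ and lie in $[0,1]^p$. So $A(x)y\le0$, $y\ge0$ has only the zero solution. By the theorem of the alternative, $A(x)^T\lambda>0$ for some $\lambda\ge0$, and a large multiple of $\lambda$ satisfies (S).

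At a feasible point, $u>0$ forces $x\in Z_1$ and $w>0$ forces $x\in Z_2$. Thus $u+w\le1$ unless $x=0$, and (i) follows.

For (ii), put $a=4\varepsilon$, so that $2a\le1/8$. On the arc $\gamma([a,2a])$ and on its chords,

$$x_2+\dots+x_n\le x_1/7,\qquad\sum_{i=1}^n\sum_{j=1}^{k-1}x_i^j\le1.\tag{12}$$

On the arc these follow by comparison with a geometric series, the exponents $jk^{i-1}$ being distinct. They extend to chords by convexity. The number $\theta$ of Lemma 3 now equals

$$\theta=2^{k+1}N^2(8\varepsilon)^{k^n-k}.\tag{13}$$

*Polynomial multipliers.* Take a cover of $X$ by $N$ convex sets with $\beta_d>-\varepsilon$. Among $N+1$ equally spaced points of $[a,2a]$, two points $t<t'$ have their images under $\gamma$ in the same set $M$. This set contains the chord $x(s)$, $0\le s\le1$.

Choose an admissible $\lambda(\cdot)$ with $L(x,y,\lambda(x))\ge-\varepsilon$ on $M\times\mathbb R^p_+$. Let $g(s)$ and $h(s)$ be the multipliers of the two constraints (8) at $x(s)$. They are polynomials of degree at most $d$, nonnegative on $[0,1]$. Since (9)–(11) are homogeneous in $y$, taking $y=0$ and using (12) gives

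$$g(s)+h(s)\le\tfrac{22}{7}x_1(s)+\varepsilon.\tag{14}$$

As $x_1(s)\le2t$ and $\varepsilon\le t/4$, it follows that $0\le g\le7t$ on $[0,1]$.

At $x(0)=\gamma(t)$, consider the ray $u=\tau$, $u_j=\tau t^j$, $\tau\ge0$, with all other components zero. It satisfies (9)–(11), so along it $L\le\text{const}+\tau(g(0)-2t)$. Hence $g(0)\ge2t$.

Suppose $\theta\le1/16$. By Lemma 3 and (12), the ray $w=\tau$, $w_{ij}=\tau x_i(\theta)^j$, with all other components zero, satisfies (9)–(11) at $x(\theta)$. In the same way, $h(\theta)\ge2x_1(\theta)$. Since $x_1(\theta)\le17t/16$, (14) yields

$$g(\theta)\le\tfrac87x_1(\theta)+\varepsilon<\tfrac32t.$$

Now (7) gives $t/2<7td^2\theta$. So, whether or not $\theta\le1/16$, we have $(d+1)^2\theta>1/16$. By (13), $(d+1)N$ is at least (5).

*Branching on all variables.* Let $z(t)$ be the point with $x=\gamma(t)$, $u=w=1$, $u_j=t^j$ and $w_{ij}=\gamma_i(t)^j$. For $t\in[a,2a]$ it satisfies (8)–(10), violates (11) by $t^{k^n}$, and has $F\le-6t/7<-\varepsilon$.

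Take a cover by $N$ rectangles with $\hat\beta>-\varepsilon$. One of them, $W$, contains points $z(t),z(t')$ with $t'-t\ge a/N$. Exchange the coordinates $w_{1,k-1}$ of these two points. The new points $z^1,z^2$ lie in $W$. They satisfy the linear constraints, because each $w_{ij}$ is at most its value at $z(t')$.

The variable $w_{1,k-1}$ does not occur in $F$, and it is multiplied by a component of $x$ only in (11). Hence $G_i(z^1)+G_i(z^2)\le0$ for every constraint other than (11). For (11), by (6), this sum is

$$t^{k^n}+(t')^{k^n}-(t'-t)\big((t')^{k-1}-t^{k-1}\big)\le(\theta-1)(t'-t)^2a^{k-2}.$$

If $\theta\le1$, the mean of $L(z^1,\lambda)$ and $L(z^2,\lambda)$ would be below $-\varepsilon$ for every $\lambda\ge0$, contradicting $\hat\beta(W)>-\varepsilon$. So $\theta>1$, and (13) completes the proof. □

Let $\kappa(n,m)$ be the supremum of

$$\limsup_{\varepsilon\downarrow0}\frac{\log N(\varepsilon)}{\log(1/\varepsilon)}$$

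over all feasible problems (P) satisfying (S) with $n$ nonconvex variables, $m$ constraints and any $p$. By Theorem 2, $\kappa(1,m)=\max\{1,m-1\}$.

COROLLARY 1. *For $n\ge2$ and $m\ge2n+4$,*

$$\Big(\frac{m}{5n}\Big)^n\le\kappa(n,m)\le\Big(\frac{20m}{n}\Big)^n.$$

*The lower bound remains valid if $N$ is replaced by $N_d$ with $d$ fixed, or by $\hat N$.*

*Proof.* The upper bound follows from Theorem 1, since $m\ge2n$. For the lower bound, apply Theorem 3 with $k=\lfloor(m-2)/(n+1)\rfloor\ge2$ and add trivial constraints. We have $m\le(k+1)(n+1)+1\le5kn/2$. Hence

$$(k^n-k)/2\ge k^n/4\ge(k/2)^n\ge(m/(5n))^n.\qquad\square$$

COROLLARY 2. *For $n\ge4$ there is a feasible problem* (P) *satisfying* (S), *with $2n+3$ variables in all, $2n+4$ constraints and integer coefficients of absolute value at most $3$, for which $\hat N(1/64)$ and all the numbers $(d+1)N_d(1/64)$, $d\ge0$, are at least $2^{2^n}$.*

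*Proof.* For $k=2$ and $\varepsilon=1/64$, (5) equals $2^{3\cdot2^{n-1}-13/2}$. □

REMARK 2. The averaged first and second moments of $z^1,z^2$ satisfy the linearization of every quadratic inequality valid on $W'$. The bound on $\hat N$ therefore also applies to rectangular branch and bound with McCormick envelopes, products of pairs of linear constraints, and Shor's semidefinite relaxation.

REMARK 3. Theorem 3 treats the two remedies separately. It makes no claim about polynomial multipliers combined with branching on $y$. Nor can a result of this kind cover arbitrary superfluous constraints, since $F\ge f^*$ is one.

## 5. Applications

I. *The Pooling Problem.* We use the formulation by proportions from [1]. Each pool $l$ is fed by two sources of its own, and $x_l\in[0,1]$ is the share of the first source. The pool sends flows $u_l\ge0$ and $w_l\ge0$ to two products. The sources cost nothing, both products have price one, and the only capacities are unit demands. The problem is thus

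$$\min\Big\{-\sum_lu_l-\sum_lw_l\ \Big|\ \sum_lu_l\le1,\ \ \sum_lw_l\le1,\ \ \text{quality specifications}\Big\}.$$

If an attribute has concentrations $\alpha_l,\alpha'_l$ in the two sources of pool $l$, an upper limit $\pi$ for it in the first product reads

$$\sum_l\big(\alpha_lx_l+\alpha'_l(1-x_l)-\pi\big)u_l\le0,$$

and similarly for the second product.

THEOREM 4. *For every $n\ge2$ there is such a pooling problem, satisfying* (S), *with $2n+1$ pools, $O(n)$ attributes, all concentrations and limits in $\{0,\dots,6\}$, and $f^*=-1$, for which:*

(i) *every cover of $X$ by at most $\frac18\,2^{2^{n-1}}$ convex sets contains a set whose Lagrangian bound has the trivial value $-2$;*

(ii) *$\hat N(1/2)$ and all the numbers $(d+1)N_d(1/2)$, $d\ge0$, are at least $\frac1{10}\,2^{2^{n-1}}$.*

*Proof.* Consider an inequality $\sum_l(\sigma_l+\tau_lx_l)u_l\le0$ with integer coefficients satisfying $|\sigma_l|\le3$ and $|\sigma_l+\tau_l|\le3$. It is the specification of an attribute with $\alpha'_l=3+\sigma_l$, $\alpha_l=3+\sigma_l+\tau_l$ and $\pi=3$. For the other product we give this attribute the limit $6$. That limit holds for all proportions and all nonnegative flows, so it can be ignored below. The same applies with $w$ in place of $u$, and an equation takes two attributes.

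Name the pools $0,1,\dots,n,1',\dots,n'$. For the first product require

$$u_i=u_{i'}=u_1,\qquad x_iu_i=x_{i'}u_{i'}\qquad(1\le i\le n),$$

$$u_0=x_1u_1,\qquad x_2u_2\le x_0u_0,\qquad u_1\le4x_1u_1.$$

For the second require

$$w_i=w_0,\qquad w_{i'}=x_iw_i\quad(1\le i\le n),\qquad x_0w_0=x_1w_1,$$

$$x_{i'}w_{i'}\le x_{i+1}w_{i+1}\qquad(2\le i<n),$$

$$x_{1'}w_{1'}+x_{n'}w_{n'}\le x_2w_2.\tag{15}$$

The zero flow is always feasible and the feasible flows are bounded, so (S) holds as in Theorem 3. The first product can be made in positive quantity exactly when

$$x_{i'}=x_i\ \ (1\le i\le n),\qquad x_2\le x_0x_1,\qquad x_1\ge1/4.$$

The second can be made in positive quantity exactly when

$$x_0=x_1,\qquad x_ix_{i'}\le x_{i+1}\ \ (2\le i<n),\qquad x_1x_{1'}+x_nx_{n'}\le x_2.$$

Together these conditions would put $(x_1,\dots,x_n)$ in $Z_1\cap Z_2$, for $k=2$, with $x_1\ge1/4$. This is impossible, so $f^*\ge-1$.

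Embed $[0,1]^n$ in $X$ by setting $x_{i'}=x_i$ and $x_0=x_1$. The first product can be made at $\gamma(t)$ for $t\in[1/4,1/2]$, so $f^*=-1$. The second can be made at every point of $Z_2$.

Given a cover by $N$ convex sets, choose a set $M$ containing a chord $x(s)$ as before, now with $a=1/4$ and $k=2$. Then $\theta=32N^22^{-2^n}$. Take admissible multipliers for which $L$ is bounded below on $M\times\mathbb R^p_+$, and let $g(s),h(s)$ be those of the two demand constraints at $x(s)$. The ray argument of Theorem 3 gives $g(0)\ge1$ and, if $\theta\le1/2$, also $h(\theta)\ge1$. At zero flow, $L=-g(s)-h(s)$.

In case (i), $\theta\le1/2$ and $g,h$ are constant, so $\beta(M)\le-2$. Equality holds, as one sees by taking $g=h=1$ and all other multipliers zero.

For (ii), suppose all sets have $\beta_d>-3/2$. We can then choose the multipliers so that $g+h\le3/2$ on $[0,1]$. If $\theta\le1/2$, then $g(\theta)\le1/2$, and (7) gives $d^2\theta\ge1/3$. In all cases $(d+1)^2\theta\ge1/3$, that is, $(d+1)^2N^2\ge2^{2^n}/96$.

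For $\hat N$, let $z(t)$, $t\in[1/4,1/2]$, have proportions $\gamma(t)$, $u_1=1/(2n+1)$ and $w_0=1/(n+2)$, the other flows being determined by the equations. The two outputs lie in $[4/5,1]$ and $[3/4,1]$, so $F<-3/2$. Only (15) is violated, by $w_0t^{2^n}$.

In a cover by $N$ rectangles, one rectangle contains points $z(t),z(t')$ with $t'-t\ge1/(4N)$. Exchange their coordinates $w_{1'}$. The new points satisfy the linear constraints. The sums over the two points of $F$, and of every constraint function other than that of (15), are unchanged. For (15) the sum becomes

$$w_0\big(t^{2^n}+(t')^{2^n}-(t'-t)^2\big)\le w_0(\theta-1)(t'-t)^2.$$

As in Theorem 3, $\hat\beta>-3/2$ forces $\theta>1$, that is, $N^2>2^{2^n}/32$. □

By Remark 2, the bound on $\hat N$ applies to spatial branch and bound with the $pq$-relaxation. The ratio two in (i) equals the worst ratio that the $pq$-relaxation can have with two products [8]. Here a single instance of polynomial size keeps the Lagrangian bound at this ratio for every subdivision of $X$ up to doubly exponential size.

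II. *The Bilinear Matrix Inequalities Problem.* When the convex variables are subject to linear matrix inequalities, one nonconvex variable is enough for doubly exponential growth. Let

$$D=\{(y,w)\in[0,1]^k\times[0,2]\mid y_j^2\le y_{j+1}\ \ (1\le j<k)\},$$

a compact set described by linear matrix inequalities with blocks of order at most two. Consider the problem, with nonstrict inequalities,

$$\min\{-y_1\mid x(w-1)\le0,\ \ y_k\le(x+1)(w-1),\ \ 1\le x\le2,\ \ (y,w)\in D\}.$$

The constraints force $w=1$ and $y=0$, so the optimal value is $0$. We dualize only the two bilinear constraints. The resulting method converges by [20, Theorem 3]. Its bounds are at least as good as those obtained by also dualizing the matrix inequalities and their products with the bounds on $x$, as in [19].

Given $[r,s]\subset[1,2]$, put $y_j=((s-r)/4)^{2^{j-k}}$ and take the two points with this $y$ and

$$(x,w)=(r,2),\qquad(x,w)=(s,1-r/s).$$

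Over these points the mean of $x(w-1)$ is zero, and the mean of $(x+1)(w-1)$ is $(s-r)/(2s)\ge y_k$. Hence

$$\beta([r,s])\le-\big((s-r)/4\big)^{2^{1-k}}.$$

At least $\frac14\varepsilon^{-2^{k-1}}$ intervals are therefore needed to reduce the gap below $\varepsilon$. In particular, the linear growth of the exponent in Theorem 2 does not extend from bilinear programs to partly convex programs.

## References

1. Ben-Tal, A., Eiger, G. and Gershovitz, V. (1994), Global minimization by reducing the duality gap. *Mathematical Programming* 63, 193–212.
2. Bienstock, D., Del Pia, A. and Hildebrand, R. (2020), Complexity, exactness, and rationality in polynomial optimization. arXiv:2011.08347.
3. Bochnak, J., Coste, M. and Roy, M.-F. (1998), *Real Algebraic Geometry*, Springer.
4. Borwein, P. and Erdélyi, T. (1995), *Polynomials and Polynomial Inequalities*, Springer.
5. Boveroux, L., Carvalho, M., Lodi, A. and Louveaux, Q. (2026), On the complexity of linear programs with parametric constraint matrices. arXiv:2610.20422.
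6. Derval, G., Ernst, D., Louveaux, Q. and Miftari, B. (2024), Sensitivity analysis for linear changes of the constraint matrix of a (mixed-integer) linear program. arXiv:2410.14443.
7. Dey, S.S., Dubey, Y. and Molinaro, M. (2023), Lower bounds on the size of general branch-and-bound trees. *Mathematical Programming* 198, 539–559.
8. Dey, S.S. and Gupte, A. (2015), Analysis of MILP techniques for the pooling problem. *Operations Research* 63, 412–427.
9. Dür, M. and Horst, R. (1997), Lagrange duality and partitioning techniques in nonconvex global optimization. *Journal of Optimization Theory and Applications* 95, 347–369.
10. Grigoriev, D. and Vorobjov, N. (2002), Complexity of Null- and Positivstellensatz proofs. *Annals of Pure and Applied Logic* 113, 153–160.
11. Jeronimo, G., Perrucci, D. and Tsigaridas, E. (2013), On the minimum of a polynomial function on a basic closed semialgebraic set and applications. *SIAM Journal on Optimization* 23, 241–255.
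12. Kannan, R. and Barton, P.I. (2018), Convergence-order analysis of branch-and-bound algorithms for constrained problems. *Journal of Global Optimization* 71, 753–813.
13. Kollár, J. (1999), An effective Łojasiewicz inequality for real polynomials. *Periodica Mathematica Hungarica* 38, 213–221.
14. Morgan, A. and Sommese, A. (1987), A homotopy for solving general polynomial systems that respects m-homogeneous structures. *Applied Mathematics and Computation* 24, 101–113.
15. Robertson, D., Cheng, P. and Scott, J.K. (2025), On the convergence order of value function relaxations used in decomposition-based global optimization of nonconvex stochastic programs. *Journal of Global Optimization* 91.
16. Schrijver, A. (1986), *Theory of Linear and Integer Programming*, Wiley.
17. Shor, N.Z. (1998), *Nondifferentiable Optimization and Polynomial Problems*, Kluwer.
18. Stengle, G. (1996), Complexity estimates for the Schmüdgen Positivstellensatz. *Journal of Complexity* 12, 167–174.
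19. Tuan, H.D., Apkarian, P. and Nakashima, Y. (2000), A new Lagrangian dual global optimization algorithm for solving bilinear matrix inequalities. *International Journal of Robust and Nonlinear Control* 10, 561–578.
20. Tuy, H. (2005), On solving nonconvex optimization problems by reducing the duality gap. *Journal of Global Optimization* 32, 349–365.
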